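# RECOVERING CONSENSUS BY COUNTING PAIRS: A SHORT ANALYSIS OF MULTI-MODAL SPECTRAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the main theorem of *Recovering Consensus in Multi-Modal Graphs* (Anonymous, 2027), which bounds the error of $k$-means on concatenated spectral embeddings. That theorem is false as stated, for two independent reasons, and the paper gives a counterexample for each. The paper proves a corrected theorem from first principles in about one page. The proof gives the originally claimed bound on every instance where the two faulty lemmas of the original argument happen to be true. It uses no approximate cluster centers, no alignment of eigenvectors, and no case analysis.

## 1 INTRODUCTION

Several graphs on the same vertices, one for each modality of a data set, may cluster those vertices in different ways. A natural target is then the common refinement of the individual partitions. Anonymous (2027), called *the source* below, recovers it by concatenating the spectral embeddings of the graphs and running $k$-means.

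Suppose that there are $n$ vertices, that the refinement has $k$ parts, and that modality $i$ has $k_i$ clusters and gap parameter $\Upsilon_i$. Write

$$k_{\max}\triangleq\max_i k_i,\qquad K\triangleq\sum_i k_i,\qquad E\triangleq\sum_i \frac{k_i}{\Upsilon_i}.$$

Theorem 2 of the source assumes almost balanced clusters in each modality, parts of size $\Omega(n/k)$ in the refinement, and $\Upsilon_i\ge C$ for a universal constant $C$. It asserts that the total symmetric difference between the output and the refinement is

$$O\left(\frac{k}{k_{\max}}\cdot\frac{E}{K}\right)\cdot n. \tag{1}$$

Its proof passes through a structure theorem, six further lemmas, and a four-case construction of a permutation. How much of this is needed?

We show that two short lemmas suffice. We also show that (1) cannot be proved in the stated generality, because it needs two corrections.

- **Only the modalities that separate two clusters help to tell them apart.** The denominator $K$ has to become $\Delta$, the least total of the $k_i$ over the modalities separating two parts of the refinement. With $K$, the bound fails by an unbounded factor for two connected regular graphs (Proposition 6.1).
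- **Degrees matter.** The source's embedding is not normalized by degree. If degrees vary inside a cluster, (1) fails even for one modality (Proposition 6.2).

Our Theorem 2 proves (1) with $\Delta$ in place of $K$, for graphs whose degrees are constant on each cluster. It needs no threshold $\Upsilon_i\ge C$, and its dependence on $E/\Delta$ is optimal. Proposition 5.3 covers arbitrary degrees. Remark 5.2 shows that the corrections give up nothing that the source's argument validly establishes.

## 2 RELATED WORK

The analysis of spectral clustering through $\Upsilon$ is due to Peng et al. (2017). The closest work to ours is Macgregor & Sun (2022), who handle constant $\Upsilon$ for one graph and whose proof the source adapts. They define approximate centers, estimate their norms, angles and distances, match each output center to the nearest one, and repair this matching in four cases. The same repair is used by Li et al. (2026). Our Lemma 4.1 is the structure theorem of Macgregor and Sun in trace form, and we keep their observation that few labels can go unused. Lei & Rinaldo (2015, Lemma 5.3) give a shorter, center-based analysis of $k$-means, from which we take the triangle-inequality comparison with an ideal embedding. Their matching requires the total perturbation to be small relative to a single cluster. For one graph this amounts to $\Upsilon=\Omega(k)$, so it does not reach constant $\Upsilon$.

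Comparing partitions and eigenspaces through projection matrices is also an established idea (Bach & Jordan, 2003; Meilă, 2012; 2019), and Dong et al. (2014) apply projections to multi-layer graphs. Gao et al. (2026) recover the common refinement by a different algorithm, with guarantees for boundedly many clusters. Our pair count is the familiar fact that Gini impurity dominates misclassification impurity (see Breiman et al., 1984, for these measures). We claim none of these ingredients as new. The contribution is to combine them so that centers disappear from the proof, and to correct the statement.

## 3 PRELIMINARIES

As in the source, a graph on $\mathcal V$, with $|\mathcal V|=n$, is given by a symmetric weight function $w:\mathcal V\times\mathcal V\to\mathbb R_{\ge0}$; loops are permitted. The degrees $\deg(u)=\sum_v w(u,v)$ are positive, and $\mathrm{vol}(S)=\sum_{u\in S}\deg(u)$. With $A$ and $D$ the adjacency and degree matrices, the normalized Laplacian is $\mathcal L=I-D^{-1/2}AD^{-1/2}$. The conductance of a nonempty proper subset $S$ is

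$$\Phi(S)=\frac{w(S,\mathcal V\setminus S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(\mathcal V\setminus S)\}}.$$

The input consists of graphs $\mathbf G^{(1)},\dots,\mathbf G^{(\ell)}$ on $\mathcal V$ and integers $2\le k_i<n$. The *optimal clusters* of $\mathbf G^{(i)}$ form a partition $\mathcal S^{(i)}$ into $k_i$ nonempty sets that minimizes the largest conductance; the minimum is $\rho_i$. The Laplacian $\mathcal L^{(i)}$ has eigenvalues $0=\lambda^{(i)}_1\le\dots\le\lambda^{(i)}_n$. We assume $\lambda^{(i)}_{k_i+1}>0$ and set $\Upsilon_i\triangleq\lambda^{(i)}_{k_i+1}/\rho_i\in(0,\infty]$.

The clusters are *almost balanced* if $n/(2k_i)\le|S|\le 2n/k_i$ for all $S\in\mathcal S^{(i)}$. We call $\mathbf G^{(i)}$ *cluster-regular* if its degree is constant on each $S\in\mathcal S^{(i)}$. Every regular graph is cluster-regular.

The *consensus partition* $\mathcal C=\{\mathcal C_1,\dots,\mathcal C_k\}$ is the common refinement of the $\mathcal S^{(i)}$. Modality $i$ *separates* two vertices if they lie in different sets of $\mathcal S^{(i)}$. Define

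$$\Delta\triangleq\min_{\substack{u\in\mathcal C_s,\ v\in\mathcal C_z\\ s\ne z}}\ \sum_{i\text{ separates }u,v}k_i,\qquad \beta\triangleq\frac{\max_s|\mathcal C_s|}{\min_s|\mathcal C_s|}.$$

Thus $\min_i k_i\le\Delta\le K$. The error of a partition $\mathcal R=\{\mathcal R_1,\dots,\mathcal R_k\}$ is

$$\mathrm{err}(\mathcal R)\triangleq\min_{\pi}\sum_{q=1}^k|\mathcal R_q\triangle\mathcal C_{\pi(q)}|,$$

where $\pi$ ranges over permutations of $[k]$. If each $\mathcal R_q$ is given the label $\pi(q)$, this sum counts every mislabeled vertex exactly twice.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $X_u$ for row $u$ of a matrix $X$. Let $Q_{\mathcal R}$ be the orthogonal projection that averages a vector over each part of $\mathcal R$. The $k$-means cost of $\mathcal R$ on the rows of $X$ is

$$\mathsf{COST}_X(\mathcal R)\triangleq\|(I-Q_{\mathcal R})X\|^2=\sum_{q:\,\mathcal R_q\neq\emptyset}\frac1{2|\mathcal R_q|}\sum_{u,v\in\mathcal R_q}\|X_u-X_v\|^2. \tag{2}$$

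The second form sums over ordered pairs and is the usual pairwise formula for a variance. It shows that the cost depends only on the distances between rows. A partition is *$\mathsf{APT}$-approximate* if its cost is at most $\mathsf{APT}\ge1$ times the minimum.

## 4 RELATING THE OPTIMAL PARTITION TO THE SPECTRAL PROJECTIONS

In this section we replace the spectral embedding by an isometric copy that can be compared directly with the clusters. Let $F_i$ be an $n\times k_i$ matrix of orthonormal eigenvectors for the $k_i$ smallest eigenvalues of $\mathcal L^{(i)}$, and put $P_i\triangleq F_iF_i^\top$. Let $\Pi_i$ be the orthogonal projection onto the span of the orthonormal vectors $D^{1/2}\mathbf 1_S/\sqrt{\mathrm{vol}(S)}$, for $S\in\mathcal S^{(i)}$, with degrees taken in $\mathbf G^{(i)}$.

### 4.1 The Structure Theorem for One Modality

**Lemma 4.1.** *For every $i$, we have $\|P_i-\Pi_i\|^2\le 2k_i/\Upsilon_i$.*

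*Proof.* Put $\lambda=\lambda^{(i)}_{k_i+1}$. Both projections have rank $k_i$, and $\lambda(I-P_i)\preceq\mathcal L^{(i)}$. Hence

$$\|P_i-\Pi_i\|^2=2\,\mathrm{tr}\big(\Pi_i(I-P_i)\big)\le\frac2\lambda\,\mathrm{tr}\big(\Pi_i\mathcal L^{(i)}\big)=\frac2\lambda\sum_{S\in\mathcal S^{(i)}}\frac{w(S,\mathcal V\setminus S)}{\mathrm{vol}(S)}\le\frac{2k_i\rho_i}{\lambda}.\qquad\square$$

### 4.2 The Structure Theorem for Several Modalities

Place the matrices side by side:

$$F\triangleq[F_1|\cdots|F_\ell],\qquad X\triangleq[P_1|\cdots|P_\ell],\qquad Y\triangleq[\Pi_1|\cdots|\Pi_\ell].$$

**Theorem 1 (Structure Theorem).**

1. *The rows of $X$ have the same pairwise distances as the rows of $F$, and $\|X-Y\|^2\le2E$.*
2. *Suppose every graph is cluster-regular with almost balanced clusters. Then $Y_u=Y_v$ if $u,v$ lie in the same consensus cluster, and $\|Y_u-Y_v\|^2\ge\Delta/n$ otherwise.*

*Proof.* The Gram matrices $XX^\top$ and $FF^\top$ both equal $\sum_iP_i$, so the distances agree. Summing Lemma 4.1 over $i$ gives $\|X-Y\|^2\le 2E$.

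Cluster-regularity gives $\Pi_i=Q_{\mathcal S^{(i)}}$, whose row at $u\in S$ is $\mathbf 1_S^\top/|S|$. So modality $i$ contributes nothing to $\|Y_u-Y_v\|^2$ unless it puts $u$ and $v$ in different clusters $S,S'$. In that case it contributes $1/|S|+1/|S'|\ge k_i/n$. $\square$

## 5 ANALYSIS OF THE MULTI-MODAL CLUSTERING ALGORITHM

We now state the guarantee for the source's algorithm, which is recalled as Algorithm 1 below.

**Theorem 2 (Main Theorem).** *Let $\mathbf G^{(1)},\dots,\mathbf G^{(\ell)}$ be cluster-regular graphs with almost balanced clusters. The output $\mathcal R$ of Algorithm 1 satisfies*

$$\mathrm{err}(\mathcal R)\le8\big(1+\sqrt{\mathsf{APT}}\big)^2(1+\beta)\cdot\frac E\Delta\cdot n. \tag{3}$$

*In particular, if $|\mathcal C_s|\ge cn/k$ for all $s$ and some $c>0$, then*

$$\mathrm{err}(\mathcal R)\le\frac{24\big(1+\sqrt{\mathsf{APT}}\big)^2}{c}\cdot\frac{k}{k_{\max}}\cdot\frac E\Delta\cdot n. \tag{4}$$

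Inequality (4) is the claimed bound (1) whenever $\Delta=\Omega(K)$. This holds when all modalities share one partition, when $\ell$ is bounded and the $k_i$ are within a constant factor of each other, and in particular when $K$ is bounded. Inequality (3) is stronger: for consensus clusters of comparable sizes, it removes the factor $k/k_{\max}$.

### 5.1 Main Algorithm

> **Algorithm 1** (Anonymous, 2027)
>
> **Input:** the Laplacians $\mathcal L^{(i)}$, the numbers $k_i$, and $k$.
>
> 1. Compute $F=[F_1|\cdots|F_\ell]$.
> 2. Return an $\mathsf{APT}$-approximate $k$-means partition $\mathcal R$ of the rows of $F$.

The idea of the analysis is to evaluate the output partition on the ideal points $Y$. There, by (2), every pair of vertices that is wrongly placed together adds to the cost.

**Lemma 5.1.** *Let $X,Y$ be any two matrices of the same size with rows indexed by $\mathcal V$. Suppose $Y_u=Y_v$ when $u,v$ lie in the same $\mathcal C_s$, and $\|Y_u-Y_v\|^2\ge\delta>0$ otherwise. Then every $\mathsf{APT}$-approximate $k$-means partition $\mathcal R$ of the rows of $X$ satisfies*

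$$\mathrm{err}(\mathcal R)\le4\big(1+\sqrt{\mathsf{APT}}\big)^2(1+\beta)\,\frac{\|X-Y\|^2}{\delta}.$$

*Proof.* Label each $\mathcal R_q$ by a consensus cluster with which it has the largest intersection. This mislabels $m_q=|\mathcal R_q|-\max_s|\mathcal R_q\cap\mathcal C_s|$ of its vertices. Put $m=\sum_qm_q$.

For every $u\in\mathcal R_q$, at least $m_q$ vertices of $\mathcal R_q$ lie outside the consensus cluster of $u$. By (2), $\mathsf{COST}_Y(\mathcal R)\ge\delta m/2$. Also $(I-Q_{\mathcal C})Y=0$, so $\mathsf{COST}_X(\mathcal C)\le\|X-Y\|^2$, and hence $\mathsf{COST}_X(\mathcal R)\le\mathsf{APT}\,\|X-Y\|^2$. The triangle inequality now gives

$$\sqrt{\delta m/2}\le\|(I-Q_{\mathcal R})Y\|\le\|(I-Q_{\mathcal R})X\|+\|X-Y\|\le\big(1+\sqrt{\mathsf{APT}}\big)\|X-Y\|. \tag{5}$$

Suppose $t$ labels are unused. All vertices of those $t$ consensus clusters are mislabeled, so $t\min_s|\mathcal C_s|\le m$. Keep each used label on one of the output clusters that carry it, and give the $t$ unused labels to the other $t$ output clusters. The labeling is now a bijection. Each relabeled cluster had at most $\max_s|\mathcal C_s|$ correctly labeled vertices to lose, so

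$$\mathrm{err}(\mathcal R)\le2\big(m+t\max_s|\mathcal C_s|\big)\le2(1+\beta)m.$$

Bounding $m$ by (5) proves the lemma. $\square$

*Proof of Theorem 2.* By (2) and the first part of Theorem 1, $\mathcal R$ is $\mathsf{APT}$-approximate for the rows of $X$, and $\|X-Y\|^2\le2E$. By the second part, Lemma 5.1 applies with $\delta=\Delta/n$. This gives (3).

Every $\mathcal C_s$ lies inside a cluster of each modality, so $|\mathcal C_s|\le2n/k_{\max}$ and $\beta\le2k/(ck_{\max})$. Since $k\ge k_{\max}$ and $c\le1$, we get $1+\beta\le3k/(ck_{\max})$. This gives (4). $\square$

The proof of the main theorem is complete. The rest of the paper concerns its hypotheses.

**Remark 5.2.** Two lemmas in the source's proof of (1) are false in general. Consider an instance that meets the source's hypotheses, with $\Upsilon_i\ge32$ as its proof requires. If the conclusions of both lemmas hold there, then our argument gives (1), with or without cluster-regularity.

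The source's Lemma 4.1 asserts that $\|(I-P_i)\mathbf 1_S\|^2/|S|\le1/\Upsilon_i$ for $S\in\mathcal S^{(i)}$. This omits the degree weights of Macgregor & Sun (2022). Where it holds,

$$\|P_i-Q_{\mathcal S^{(i)}}\|^2=2\sum_{S\in\mathcal S^{(i)}}\frac{\|(I-P_i)\mathbf 1_S\|^2}{|S|}\le\frac{2k_i}{\Upsilon_i}.$$

Our proof of (4) then applies with $Q_{\mathcal S^{(i)}}$ in place of $\Pi_i$.

The source's Lemma 5.3 concerns centers $\mathbf p_s$ whose $i$-th block equals $F_i^\top\mathbf 1_S/|S|$, where $\mathcal C_s\subseteq S\in\mathcal S^{(i)}$. Its conclusion implies $\|\mathbf p_s-\mathbf p_z\|^2\ge K/(8n)$ for all $s\ne z$. However, a modality that does not separate $\mathcal C_s$ from $\mathcal C_z$ contributes zero to this squared distance. One that does contributes at most $1/|S|+1/|S'|\le4k_i/n$. So the conclusion can hold only if $\Delta\ge K/32$, and then (4) implies (1).

### 5.2 Graphs with Arbitrary Degrees

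For general graphs one can either keep the algorithm and pay an additive term, or apply the standard degree normalization and pay a factor. With degrees and volumes taken in $\mathbf G^{(i)}$, define

$$\eta\triangleq\sum_{i=1}^\ell\sum_{S\in\mathcal S^{(i)}}\left(1-\frac{\big(\sum_{u\in S}\sqrt{\deg_i(u)}\big)^2}{|S|\,\mathrm{vol}_i(S)}\right),\qquad d_i\triangleq\min_u\deg_i(u),\qquad\kappa\triangleq\max_{i,u}\frac{\deg_i(u)}{d_i}.$$

By Cauchy–Schwarz, $\eta\ge0$, with equality exactly when all the graphs are cluster-regular.

**Proposition 5.3.** *Let the graphs have almost balanced clusters and arbitrary degrees.*

1. *The conclusions of Theorem 2 hold for Algorithm 1 with $E$ replaced by $2(E+\eta)$.*
2. *If row $u$ of each $F_i$ is multiplied by $\sqrt{d_i/\deg_i(u)}$ before $k$-means is run, they hold with $E$ replaced by $\kappa E$.*

Both parts are direct applications of Lemma 5.1; see Appendix A.

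## 6 COUNTEREXAMPLES

We show that neither correction can be omitted. In both constructions the graphs are connected, their optimal partitions are unique and exactly balanced, and every consensus cluster has size $n/k$. The lower bounds hold for every exact $k$-means solution, which is an admissible output for any $\mathsf{APT}\ge1$. The proofs are in Appendix B.

### 6.1 Results on Regular Graphs

**Proposition 6.1.** *For all integers $b\ge2$, $r\ge1$ and $h\ge2r$, there are $r+1$ regular graphs on $n=2hb$ vertices with*

$$\Upsilon_i\ge b\ \text{ for all }i,\qquad k=2h,\qquad k_{\max}=h,\qquad K=h+2r,\qquad\Delta=2r,\qquad E\le\frac{2r+1}b,$$

*on which Algorithm 1 with exact $k$-means has $\mathrm{err}(\mathcal R)\ge n/b$.*

Take $r=1$, fix $b\ge C$, and let $h\to\infty$. The error stays at least $n/b$, whereas (1) would bound it by $O(n/(bh))$. So (1) is false for every choice of the universal constant $C$.

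For every $r$ and $h$, these instances have $\beta=1$ and $\mathrm{err}(\mathcal R)\ge\frac23(E/\Delta)\,n$. They therefore attain (3) and (4) up to an absolute constant, however large $K/\Delta$ is.

### 6.2 Results on Irregular Graphs

**Proposition 6.2.** *For every even $n\ge4$ and every $M>0$, there is an instance with $\ell=1$, $k=k_1=2$ and $\Upsilon_1\ge M$ on which Algorithm 1 with exact $k$-means has $\mathrm{err}(\mathcal R)\ge n-2$.*

Here $\Delta=K$, and (1) would bound the error by $O(n/M)$. So some dependence on the degrees is unavoidable for Algorithm 1.

## 7 CONCLUSIONS

This paper derives the error bound for multi-modal spectral clustering from a trace inequality and a count of wrongly joined pairs. The bound originally claimed is false in general. It holds for cluster-regular graphs when every two consensus clusters are separated by modalities carrying a constant fraction of $\sum_ik_i$. Outside that setting, Theorem 2 and Proposition 5.3 give valid replacements by the same argument.

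## APPENDIX

## A OMITTED DETAILS FOR SECTION 5

*Proof of Proposition 5.3.* The first part of Theorem 1 holds for arbitrary degrees, and (4) follows from (3) as before. It remains to prove the two versions of (3).

For the first, let $Y'=[Q_{\mathcal S^{(1)}}|\cdots|Q_{\mathcal S^{(\ell)}}]$. By the proof of Theorem 1, $Y'$ meets the hypothesis of Lemma 5.1 with $\delta=\Delta/n$. Both $\Pi_i$ and $Q_{\mathcal S^{(i)}}$ are block diagonal. Their blocks on $S$ are $aa^\top$ and $gg^\top$, for the unit vectors $a=D^{1/2}\mathbf 1_S/\sqrt{\mathrm{vol}_i(S)}$ and $g=\mathbf 1_S/\sqrt{|S|}$. Since $\|aa^\top-gg^\top\|^2=2(1-\langle a,g\rangle^2)$, we have $\|Y-Y'\|^2=2\eta$. Hence $\|X-Y'\|^2\le4(E+\eta)$, and Lemma 5.1 gives the claim.

For the second, multiply row $u$ of each of $F_i$, $P_i$ and $\Pi_i$ by $\sqrt{d_i/\deg_i(u)}$. The rescaled $F$ and $X$ still have equal Gram matrices. The factors are at most one, so $\|X-Y\|^2\le2E$ still holds. The row of the rescaled $\Pi_i$ at $u\in S$ is $\sqrt{d_i}\,(D^{1/2}\mathbf 1_S)^\top/\mathrm{vol}_i(S)$. It depends only on $S$, is supported on $S$, and has squared norm

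$$\frac{d_i}{\mathrm{vol}_i(S)}\ge\frac1{\kappa|S|}\ge\frac{k_i}{2\kappa n}.$$

So Lemma 5.1 applies with $\delta=\Delta/(\kappa n)$. $\square$

## B OMITTED DETAILS FOR SECTION 6

Both counterexamples use the following elementary property of $k$-means.

**Lemma B.1.** *Suppose points indexed by $\mathcal V$ occupy more than $k$ distinct locations, and call two vertices twins if their points coincide. Then every optimal $k$-means partition keeps twins together. The same vertices are kept together by every optimal partition of any configuration whose pairwise distances are sufficiently close to the given ones.*

*Proof.* In an optimal partition, each point is assigned to a nearest centroid. The centroids are distinct. Otherwise we could merge two clusters at no cost and put the spare center on a point of positive cost, which exists because there are more than $k$ locations.

Suppose twins at a location $p$ lie in clusters with centroids $\mu\ne\mu'$. Then $\|p-\mu\|=\|p-\mu'\|>0$. Moving one twin from the first cluster to the second leaves the cost with respect to the old centers unchanged. Recomputing the second centroid then strictly lowers the cost, a contradiction.

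Finally, there are finitely many partitions, and by (2) their costs are continuous in the distances. So every non-optimal partition remains non-optimal under a small enough perturbation. $\square$

### B.1 Proof of Proposition 6.1

Let $\mathcal V=[h]\times\{\pm1\}\times[b]$. The instance has one *block graph* and $r$ copies of a *sign graph*.

**The block graph.** A block is a set of $2b$ vertices with a common first coordinate. Put $w(u,v)=1$ within a block and $w(u,v)=\gamma\in(0,1)$ between blocks. This graph is connected and regular. Its adjacency matrix is positive semidefinite, with range spanned by the $h$ block indicators. So the bottom $h$ eigenvectors of the Laplacian span these indicators, and $\lambda_{h+1}=1$.

As $\gamma\to0$, the conductance of each block tends to zero. Every other partition into $h$ nonempty sets splits a block, so its largest conductance stays bounded away from zero. Fix $\gamma$ so small that the blocks are the unique optimal clusters and $\Upsilon\ge hb$.

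**The sign graph.** For $\varepsilon\in(0,1)$, define

$$x_{(j,\sigma,a)}=\begin{cases}\sigma&\text{if }a<b,\\ \sigma\varepsilon&\text{if }a=b,\end{cases}\qquad\qquad w(u,v)=1+x_ux_v.$$

The graph is connected, since a vertex with $a=b$ is adjacent to every vertex. As $\sum_ux_u=0$, every degree is $n$, and $\mathcal L=I-(\mathbf 1\mathbf 1^\top+xx^\top)/n$. Its bottom two eigenvectors are proportional to $\mathbf 1$ and $x$, and $\lambda_3=1$.

For a set $S$ of size $1\le s\le n/2$, write $x(S)=\sum_{u\in S}x_u$. Its cut has weight $s(n-s)-x(S)^2$, so

$$\Phi(S)=\Phi(\mathcal V\setminus S)=1-\frac{\psi(S)}n,\qquad\text{where }\ \psi(S)\triangleq s+\frac{x(S)^2}s.$$

Let $p=h(b-1)$. If $s\le p$, then $\psi(S)\le2p$. If $s=p+t$ with $0\le t\le h$, the largest value of $|x(S)|$ is $p+\varepsilon t$. The largest value of $\psi(S)$ is then

$$2(p+\varepsilon t)+\frac{(1-\varepsilon)^2t^2}{p+t}.$$

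This equals $2p$ at $t=0$ and is strictly increasing in $t$. At $t=h$ it is attained only by $\{x>0\}$ and $\{x<0\}$. These two sets are therefore the unique optimal clusters. Moreover $\rho\le1-2p/n=1/b$, so $\Upsilon\ge b$.

**The output.** The consensus clusters are the $2h$ sets $\{j\}\times\{\sigma\}\times[b]$. We have $k_{\max}=h$, $K=h+2r$, $\Delta=\min\{h,2r\}=2r$, and $E\le h/(hb)+2r/b$, as stated. The embedding satisfies

$$\|F_u-F_v\|^2=\frac{r(x_u-x_v)^2}{\|x\|^2}+\frac1b\cdot\mathbf 1[u,v\text{ lie in different blocks}].$$

These distances are continuous at $\varepsilon=0$. There the points occupy $3h>k$ locations, and $(j,+1,b)$ and $(j,-1,b)$ are twins for each $j$. By Lemma B.1, for small $\varepsilon>0$ every optimal partition keeps each of these $h$ pairs together. The two members of a pair lie in different consensus clusters, so any labeling mislabels at least $h$ vertices. Hence $\mathrm{err}(\mathcal R)\ge2h=n/b$. $\square$

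### B.2 Proof of Proposition 6.2

Split $\mathcal V$ into equal halves $S_1,S_2$, and choose one *hub* in each. Put $y_u=1$ at the hubs and $y_u=\varepsilon>0$ elsewhere, and let $T=1+(n/2-1)\varepsilon$. Set $w(u,v)=y_uy_v$ within a half and $w(u,v)=\gamma$ between the halves.

First take $\gamma=0$. On each half, $D^{-1/2}AD^{-1/2}$ is the rank-one projection with entries $\sqrt{y_uy_v}/T$. So $\lambda_1=\lambda_2=0$ and $\lambda_3=1$. Up to an isometry, $u\in S_j$ is embedded at $\sqrt{y_u/T}\,e_j\in\mathbb R^2$.

As $\varepsilon\to0$, the hubs tend to $e_1$ and $e_2$, and all other points tend to the origin. This limit has three locations. Fix $\varepsilon$ so small that the pairwise distances lie in an open neighborhood of the limiting ones on which Lemma B.1 applies.

Now let $\gamma>0$ tend to zero. The graph is connected. Because $\lambda_2<\lambda_3$ at $\gamma=0$, the projection $P_1$ is continuous there, so the distances remain in that neighborhood. The conductance of the halves tends to zero, while every other bipartition splits a half and has conductance bounded away from zero. Also $\lambda_3\to1$.

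Thus, for small $\gamma$, the halves are the unique optimal clusters, $\Upsilon_1\ge M$, and every optimal 2-means partition puts all $n-2$ non-hubs in one cluster. Any labeling mislabels at least $n/2-1$ vertices, so $\mathrm{err}(\mathcal R)\ge n-2$. $\square$
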